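\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}

\title{The Price of Universality in Latent Space Model Fitting\\ for Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inner-product models with degree parameters serve as universal working models for networks, because every latent space model satisfying the Schoenberg condition is an inner-product model of some dimension. We ask how large this dimension must be when the network is a small world, that is, sparse, transitive and well connected. For many cohesive groups joined by random edges, we determine the best Kullback--Leibler error per edge as a function of the dimension $k$, with its exact constant. With $n$ nodes, the model captures a vanishing share of the structure when $k=o(\log n)$, and the error tends to zero if and only if $k/\log^2 n\to\infty$. This is the worst case over the Schoenberg class up to a constant factor. We also bound the unconstrained maximum likelihood on an observed network in terms of its eigenvalues. The bound is attained on small worlds and on random regular graphs, and on both the fitted latent vectors form an isotropic Gaussian cloud. Finally, no choice of parameters in dimension $o(\log n)$ generates a sparse expander that is far from triangle-free.
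\end{abstract}

\section{Introduction}

Latent space models \cite{hrh} describe a network by giving each node a position and letting nearby nodes connect more often. A widely used version is the inner-product model, in which edges are independent and
\begin{equation}\label{eq:model}
\logit \mathbb{P}(A_{ij}=1)=\Theta_{ij}=\alpha_i+\alpha_j+z_i^\top z_j,\qquad z_i\in\R^k .
\end{equation}
Ma and Ma \cite{mama} gave fast algorithms for fitting \eqref{eq:model} and showed that it is universal. One may replace the inner product by any kernel satisfying their Schoenberg condition, such as a negative distance or a Gaussian kernel, and still use \eqref{eq:model} as the working model. The additional error is governed by the eigenvalues of the kernel matrix beyond the $k$th.

Their guarantees concern the Frobenius norm on the logit scale, which weights all node pairs equally. In a sparse social network, however, a constant share of the edges typically falls on a vanishing share of the pairs, and these pairs carry the transitivity. The remaining edges reach across the network and make it well connected \cite{ws}. Latent space models with one-dimensional positions generate such small worlds, but their kernel matrices have long flat spectra, so eigenvalue truncation says little about them. This raises two questions.
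\begin{itemize}
\item How many dimensions does \eqref{eq:model} need to approximate a small world, when the error is measured in log-likelihood per edge?
\item What does maximum likelihood return when it is given fewer dimensions, for example two or three for visualization?
\end{itemize}

\subsection{Main contributions}
We answer both questions without any bound on the fitted parameters. Let $\iota(s)=-\frac12\log(1-s^2)$.
\begin{enumerate}
\item Consider $N$ cohesive groups that contain a fraction $r$ of the edges, the other edges being uniformly random. Under the conditions of Theorem~\ref{thm:curve}, the smallest Kullback--Leibler error per edge in dimension $k$ is asymptotic to
\[
(1-r)\max_{0\le s\le r}\frac{s\log N-k\,\iota(s)}{1-s}.
\]
It falls linearly in $k$ up to an explicit multiple of $\log N$ and eventually behaves like $(1-r)\log^2N/(2k)$. A random projection achieves this order for every Schoenberg model with comparable logits.

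\item For any observed network with a spectral gap and without very large degrees, we bound the global maximum of the likelihood by a sum of $\iota$ over its top $k$ nontrivial eigenvalues (Theorem~\ref{thm:spectral}). For $k=o(\log n)$ this determines the maximum on small worlds and on random $d$-regular graphs, where each dimension is worth $\log\frac{d}{d-2}$ per edge. In fixed dimension, every near-maximizer on these networks has asymptotically Gaussian latent vectors, even when the true positions lie on a circle (Theorem~\ref{thm:exact}).

\item A network generated by \eqref{eq:model} with $k=o(\log n)$ cannot be sparse, transitive and well connected at once. Neither can any large induced subnetwork (Theorem~\ref{thm:triangles}). The order $\log n$ is sharp.
\end{enumerate}

\subsection{Other related works}
Later likelihood theory for \eqref{eq:model} has clarified the role of the parameter constraints. Tian, Sun and He \cite{tsh} justify dropping the projection steps of \cite{mama} when the model is correctly specified with bounded parameters. Our setting is sparse and mis-specified, and the supremum is over all parameters.

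The closest work on expressiveness is by Seshadhri et al.\ \cite{sssg}. They proved that truncated dot product models need nearly linear dimension to be sparse and triangle-rich, and conjectured similar limits for other models. Chanpuriya et al.\ \cite{cmst} showed that this fails for distance-type and indefinite factorizations, which include \eqref{eq:model}; see also \cite{smwr}. Theorem~\ref{thm:triangles} shows that an obstruction returns for \eqref{eq:model} once expansion is required. It is a relative of the separator and eigenvalue bounds for deterministic intersection graphs of balls \cite{mttv,st}. The order $\log^2N/k$ is what the Welch bound \cite{welch} suggests for bounded errors, and our general upper bound is the Johnson--Lindenstrauss projection \cite{jl}. To our knowledge, the exact error curve and the lower bounds for unconstrained logistic models are new.

Approximate equivalences between likelihood and spectral methods are known for association models \cite{goodman} and logistic dot product graphs \cite{omf}. Our Lemma~\ref{lem:gauss} uses positive definiteness to bound an energy from below. This is a classical device, used for point configurations in \cite{cdci} and for contrastive losses in \cite{wi}. Betser et al.\ \cite{bglg} bound contrastive alignment by a maximal correlation, a role played here by the eigenvalues. They obtain Gaussian projections as the dimension diverges, whereas our Gaussian limit holds in fixed dimension.

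\subsection{Organization}
Section~\ref{sec:model} introduces the models and two measures of fit. Section~\ref{sec:theory} states the results, Section~\ref{sec:discuss} discusses their limits, and Section~\ref{sec:proof} contains the proofs.

\paragraph{Notation}
Let $\sigma(\theta)=1/(1+e^{-\theta})$ and let $h$ be the binary entropy in nats. The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $\sigma(\theta)$ is
\[
\kl(x;\theta)=\log(1+e^\theta)-x\theta-h(x).
\]
It is convex and $1$-Lipschitz in $\theta$. For $x\in[0,1]$ we have
\begin{equation}\label{eq:h}
\log(1+e^\theta)\ge x\theta+h(x),\qquad x\log(e/x)-x^2\le h(x)\le x\log(e/x).
\end{equation}
For positive vectors, $\KL(\mu\|\nu)=\sum_i\mu_i\log(\mu_i/\nu_i)$. We write $\mathbb B(R)$ for the closed ball of radius $R$ about the origin of $\R^k$. It can be split into at most $(1+4R/\delta)^k$ sets of diameter at most $\delta$. The constant $C$ may change from line to line.

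\section{Latent space models}\label{sec:model}

\subsection{Inner-product models and the Schoenberg class}
Let $\cM_k$ be the set of all $n\times n$ matrices of the form \eqref{eq:model}, with $\alpha$ and $Z=(z_1,\dots,z_n)^\top$ unrestricted. Equivalently,
\begin{equation}\label{eq:dist}
\Theta_{ij}=a_i+a_j-D_{ij},\qquad D_{ij}=\tfrac12\|z_i-z_j\|^2,\qquad a_i=\Theta_{ii}/2 .
\end{equation}
A model with logit matrix $\Theta^\star$ satisfies the Schoenberg condition of \cite{mama} if $\Theta^\star$ is positive semi-definite after its rows and columns are centered. Such a matrix lies in $\cM_n$. We consider models without covariates.

\subsection{Two small-world models}
A \emph{household network} is a planted partition with $N$ groups of $b$ nodes, so that $n=Nb$. Edges are independent, with probability $p$ within groups and $q<p$ between groups. The expected degree and the share of local edges are
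\[
d=p(b-1)+qb(N-1),\qquad r=p(b-1)/d .
\]
We keep $p$ and $r$ of constant order, so $q\asymp1/N$. Put $L=\log N$. This is a Schoenberg model with a one-dimensional latent space and logits bounded by $L+O(1)$. Indeed, place the groups at distinct integers and use a smooth positive definite function supported in $(-1,1)$ as the kernel.

A \emph{ring small world} has nodes on a cycle and independent edges with probabilities
\[
P_{ij}=d\{rT_{ij}+(1-r)/(n-1)\},\qquad i\ne j .
\]
Here $T$ is a symmetric stochastic matrix with zero diagonal that vanishes beyond cyclic distance $w$. This family includes the Newman--Watts model \cite{nw}. It also includes household networks, with $r$ changed by $O(1/N)$.

\subsection{Two measures of fit}
For a matrix $P$ of true edge probabilities, define the error per edge
\[
\cE(\Theta)=\frac{\sum_{i<j}\kl(P_{ij};\Theta_{ij})}{\sum_{i<j}P_{ij}},\qquad \cE_k=\inf_{\Theta\in\cM_k}\cE(\Theta).
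\]
No fitting method with output in $\cM_k$ can have a smaller error than $\cE_k$.

For an observed connected network $A$ with $m\geq1$ edges, degrees $d_i$ and maximum degree $\Delta$, let
\[
\cL(\Theta)=\sum_{i<j}\{A_{ij}\Theta_{ij}-\log(1+e^{\Theta_{ij}})\},\qquad
\cL_0=\sum_{i<j}A_{ij}\log\frac{d_id_j}{2m}-m .
\]
Thus $\cL$ is the log-likelihood, and $\cL_0$ is the usual Poisson approximation to its maximum when only degrees are fitted. Define the gain per edge
\[
\Gamma(\Theta)=\{\cL(\Theta)-\cL_0\}/m,\qquad \Gamma_k=\sup_{\Theta\in\cM_k}\Gamma(\Theta).
\]
When $\Delta=n^{o(1)}$, a perfect fit would gain $(1+o(1))\log n$. Finally, let $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$ be the positive parts of the eigenvalues of $(A_{ij}/\sqrt{d_id_j})$, and call $\gamma=1-\rho_1$ the spectral gap.

\section{Theoretical results}\label{sec:theory}

\subsection{Approximation error}
Our first theorem gives the trade-off between dimension and error.

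\begin{theorem}\label{thm:curve}
Fix $0<p<r_0<1$. Consider household networks with $N\to\infty$, $b\to\infty$ and $r\to r_0$. If $1\le k\le\sqrt b$ and $\log k=o(L)$, then
\[
\cE_k=(1+o(1))\,\cD,\qquad\text{where}\qquad \cD=(1-r)\max_{0\le s\le r}\frac{sL-k\,\iota(s)}{1-s}.
\]
\end{theorem}

The formula changes character at $k_c=L/\{\iota(r)+r/(1+r)\}$. We have
\[
\cD=rL-k\,\iota(r)\quad\text{for }k\le k_c,\qquad\qquad \cD\sim\frac{(1-r)L^2}{2k}\quad\text{for }k/L\to\infty .
\]
An Erd\H{o}s--R\'enyi fit already has error $rL+O(1)$, so dimension $o(L)$ removes a vanishing share of it. For polylogarithmic degrees, say $b=\lceil L^5\rceil$, the theorem and monotonicity in $k$ show that
\[
\cE_k\to0\quad\text{if and only if}\quad k/\log^2n\to\infty .
\]

No Schoenberg model with logits of the same size is harder, apart from a constant factor.

\begin{proposition}\label{prop:jl}
Let $P=\sigma(\Theta^\star)$ satisfy the Schoenberg condition and let $k\ge1$.
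\begin{enumerate}
\item If $|\Theta^\star_{ij}|\le M$ for all $i,j$, then $\cE_k\le\min\{2M,\,4M^2/k\}$.
\item If $\max_i\Theta^\star_{ii}\le M$ with $M\geq 0$, and $\sum_{i<j}P_{ij}\ge1$, then $\cE_k\le(M+3\log n)^2/k+1/n$.
\end{enumerate}
\end{proposition}

\begin{remark}
The centered logit matrix of a household network has $N-1$ equal nonzero eigenvalues. The truncation remainder in \cite{mama} therefore keeps a fraction $1-k/(N-1)$ of its squared norm, which would suggest that $k$ must be of order $N$. In likelihood, the correct order is $\log^2N$.
\end{remark}

\subsection{Maximum likelihood on an observed network}
The next theorem is deterministic and assumes no model for $A$.

\begin{theorem}\label{thm:spectral}
Let $k\ge1$ and $\eps=m^{-1/(20k)}$. If $\Delta\le m^{1/5}$ and $\eps\le10^{-4}\gamma$, then
\begin{equation}\label{eq:sharp}
\Gamma_k\le\sum_{l=1}^k\iota(\rho_l)+12\,\eps\log m .
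\end{equation}
Moreover, there is an absolute constant $C$ such that every connected network satisfies
\begin{equation}\label{eq:crude}
\Gamma_k\le C\{k\log(2/\gamma)+\log\Delta\}.
\end{equation}
\end{theorem}

The remainder in \eqref{eq:sharp} equals $240k\eps\log(1/\eps)$. It is therefore $o(k)$ whenever $k=o(\log m)$.

\begin{remark}
Some restriction on the degrees is necessary. The wheel graph has $\rho_1<2/3$, yet it can be fitted arbitrarily well with $k=2$, so $\Gamma_2\sim\frac12\log n$. Positive semi-definiteness is also necessary, since indefinite factorizations of rank $O(\Delta)$ reproduce every graph \cite{cmst}.
\end{remark}

The bound \eqref{eq:sharp} is attained, and attaining it forces a particular shape on the fit.

\begin{theorem}\label{thm:exact}
Let $n\to\infty$ and $1\le k=o(\log n)$. Consider either
\begin{enumerate}
\item[(a)] $d$-regular graphs with fixed $d\ge3$ and $\rho_1\le r_0+o(1)$, where $r_0=2\sqrt{d-1}/d$; or
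\item[(b)] ring small worlds with $r\to r_0\in(0,1)$, $d/\log n\to\infty$ and $w=n^{o(1)}$.
\end{enumerate}
Then $\Gamma_k=(1+o(1))\,k\,\iota(r_0)$. Suppose further that $k$ is fixed and that $\widehat\Theta\in\cM_k$ satisfies $\Gamma(\widehat\Theta)\ge\Gamma_k-o(1)$. Then, after a common translation, the empirical distribution of its latent vectors converges weakly to
\[
N\Big(0,\ \frac{r_0}{1-r_0^2}\,I_k\Big).
\]
In case (b), both conclusions hold in probability.
\end{theorem}

By Friedman's theorem \cite{friedman}, uniformly random $d$-regular graphs satisfy (a) with probability tending to one. In this case $\iota(r_0)=\log\frac d{d-2}$. Thus the maximum likelihood scatter plot of a ring with random shortcuts has, up to scale, the same limit as that of a graph with no structure. The theorem concerns only the shape of the cloud, and neighboring nodes may still receive close positions.

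\subsection{Transitivity in generated networks}
Theorem~\ref{thm:spectral} also limits what the model can generate.

\begin{theorem}\label{thm:triangles}
There is an absolute constant $C$ with the following property. Let $A$ be drawn from \eqref{eq:model} with any $\Theta\in\cM_k$, $k\ge1$. With probability at least $1-Cn^{-1/5}$, every connected induced subnetwork can be made triangle-free by deleting at most
\[
C\,\frac{m\{k\log(2/\gamma)+\log\Delta\}+n}{\log n}
\]
edges. Here $m$, $\gamma$ and $\Delta$ refer to the subnetwork.
\end{theorem}

Suppose, for instance, that the whole network has a gap bounded away from zero, and that its maximum degree is comparable to its average degree. Each edge lies in fewer than $\Delta$ triangles, so the clustering coefficient is $O((k+\log\Delta)/\log n)$.

\begin{remark}
The order $\log n$ cannot be improved. The line graph of a cubic expander is a $4$-regular expander whose edges split into triangles. Its least eigenvalue is at least $-2$, so by \cite{fm} it is obtained by thresholding distances in dimension $O(\log n)$. After scaling, \eqref{eq:dist} generates it with probability arbitrarily close to one.
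\end{remark}

\section{Discussion}\label{sec:discuss}

\paragraph{Choice of dimension}
On both kinds of network in Theorem~\ref{thm:exact}, the maximized likelihood grows linearly in $k$ to first order throughout $k=o(\log n)$. A plot of likelihood against dimension has no elbow in this range, whether or not the network has any latent structure.

\paragraph{Limits of the results}
We do not know whether the conditions $p<r_0$ and $k\le\sqrt b$ in Theorem~\ref{thm:curve} can be removed. They are used only for the lower bound. The constants in Theorem~\ref{thm:spectral} are far from practical, so it should be read asymptotically. The upper bounds on the likelihood apply to the output of any algorithm. The Gaussian limit applies only to near-maximizers, and we have not shown that gradient descent finds one.

\section{Proofs of main theorems}\label{sec:proof}

\subsection{Preliminaries}
We use the standard symmetric scaling of a matrix. If $K$ is symmetric with positive entries and $\mu$ is a positive vector, then there is a positive vector $w$ with $\sum_jw_iK_{ij}w_j=\mu_i$ for all $i$. It is obtained as $w_i=e^{x_i}$, where $x$ minimizes the coercive function $\frac12\sum_{i,j}K_{ij}e^{x_i+x_j}-\sum_i\mu_ix_i$.

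The first lemma is the source of all our limits on the quality of fit. The second supplies good fits.

\begin{lemma}\label{lem:gauss}
Let $\mu$ be a positive probability vector, $\nu$ a positive vector, $z_i\in\R^k$, and $B=\operatorname{diag}(s_1,\dots,s_k)$ with $0\le s_l<1$. Then
\[
\delta:=2\KL(\mu\|\nu)+\log\sum_{i,j}\nu_i\nu_je^{z_i^\top z_j}-\sum_i\mu_iz_i^\top Bz_i+\sum_l\iota(s_l)\ \ge\ 0 .
\]
Moreover, for every $t\in\R^k$,
\[
\Big|\sum_j\mu_je^{\mathrm it^\top z_j}-e^{-t^\top B(I-B^2)^{-1}t/2}\Big|\le2\sqrt{e^\delta-1}\;e^{\|t\|^2/2}.
\]
\end{lemma}

\begin{proof}
For $x\in\mathbb C^k$ let $\Phi(x)=(x^\kappa/\sqrt{\kappa!})_\kappa\in\ell^2$, where $\kappa$ runs over multi-indices. Then $\langle\Phi(x),\Phi(y)\rangle=e^{x^\top\bar y}$. Let $Y\sim N(0,B)$, and define $g=\sum_i\nu_i\Phi(z_i)$ and $f_t=\E\,\Phi(Y-\mathrm it)$. The expectation exists because every $s_l<1$. Gaussian integration gives, for real $z$,
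\begin{gather*}
\langle\Phi(z),f_t\rangle=e^{\mathrm it^\top z+z^\top Bz/2},\qquad
\log\|f_t\|^2=\sum_l\Big\{\iota(s_l)+\frac{t_l^2}{1+s_l}\Big\},\\
\langle f_0,f_t\rangle=\|f_0\|^2e^{-t^\top B(I-B^2)^{-1}t/2}.
\end{gather*}
Define the probability vector $\tilde\nu_i=\nu_ie^{z_i^\top Bz_i/2}/\langle g,f_0\rangle$. Then
\[
\delta=2\KL(\mu\|\tilde\nu)+\log\frac{\|g\|^2\|f_0\|^2}{\langle g,f_0\rangle^2},
\]
and both terms are nonnegative. Since the second is at most $\delta$,
\[
\Big\|\frac g{\langle g,f_0\rangle}-\frac{f_0}{\|f_0\|^2}\Big\|\le\frac{\sqrt{e^\delta-1}}{\|f_0\|}.
\]
Taking the inner product with $f_t$ shows that the characteristic function of $\tilde\nu$ is within $\sqrt{e^\delta-1}\,e^{\|t\|^2/2}$ of the Gaussian one. Pinsker's inequality gives $\|\mu-\tilde\nu\|_1\le\sqrt\delta$, and the claim follows.
\end{proof}

\begin{lemma}[Mehler kernel]\label{lem:mehler}
For $0\le s<1$ and $x,y\in\R^k$, let
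\[
\xi_s(x,y)=k\iota(s)+\frac{2s\,x^\top y-s^2\|x\|^2-s^2\|y\|^2}{2(1-s^2)} .
\]
If the pairs $(x_l,y_l)$ are independent standard bivariate normal with correlation $\tau$, then
\[
\E\,\xi_s=k\iota(s)+\frac{ks(\tau-s)}{1-s^2},\qquad \E\,e^{\xi_s}=(1-s\tau)^{-k}.
\]
\end{lemma}

\begin{proof}
The fraction in $\xi_s$ equals $\frac{s\|x+y\|^2}{4(1+s)}-\frac{s\|x-y\|^2}{4(1-s)}$. The vectors $x\pm y$ are independent with laws $N(0,2(1\pm\tau)I_k)$, so both formulas follow from the $\chi^2$ distribution.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:curve} and Proposition~\ref{prop:jl}}
In the proof of the theorem, constants may depend on $p$ and $r_0$. The derivative of the function maximized in $\cD$ has the sign of the decreasing function
\[
g(s)=L-k\iota(s)-ks/(1+s).
\]
Let $s$ denote the maximizer. Then $g(s)\ge0$, and either $s=r$ or $g(s)=0$. Hence
\begin{equation}\label{eq:orders}
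s\asymp\min\{1,L/k\},\qquad \cD\asymp sL,\qquad k\iota(s)\le sL .
\end{equation}
Also, $\cD$ changes by a factor $1+o(1)$ when $L$ and $r$ do. For $L$ this follows from \eqref{eq:orders}. For $r$ it follows because $x\mapsto xL-k\iota(x)$ is concave and vanishes at zero.

Call $\Theta\in\cM_k$ \emph{groupwise} if $(\alpha_i,z_i)$ depends only on the group of $i$. It then takes values $\theta_{cc'}=\alpha_c+\alpha_{c'}+x_c^\top x_{c'}$ for groups $c,c'$. With $u=d/b=q(N-1)/(1-r)$,
\begin{equation}\label{eq:group}
\cE(\Theta)=\frac r{Np}\sum_c\kl(p;\theta_{cc})+\frac1{Nu}\sum_{c\ne c'}\kl(q;\theta_{cc'}).
\end{equation}

\begin{lemma}\label{lem:group}
If $N,b\to\infty$, $r\to r_0\in(p,1)$ and $\log k=o(L)$, then $\cE(\Theta)\ge(1-o(1))\cD$ uniformly over groupwise $\Theta\in\cM_k$.
\end{lemma}

The proof is given in Section~\ref{sec:group}.

\paragraph{Proof of Theorem~\ref{thm:curve}}
$1^\circ$ \emph{Lower bound.} Let $\Theta\in\cM_k$. Since $\cD\le L$, we may assume $\cE(\Theta)\le L$. We first show that most latent vectors lie in a ball of moderate radius.

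Because $\kl(q;\theta)\ge q|\theta|-h(q)$, the average of $|\Theta_{ij}|$ over pairs in different groups is at most $CL$. Let $i,i',j,j'$ be independent uniform nodes, and put $v=z_i-z_{i'}$ and $v'=z_j-z_{j'}$. Then
\[
v^\top v'=\Theta_{ij}-\Theta_{ij'}-\Theta_{i'j}+\Theta_{i'j'}.
\]
All four pairs join different groups with probability at least $1-4/N$. So for any $R>0$,
\[
\E\min\{|v^\top v'|,R^2\}\le CL+4R^2/N .
\]
Let $\eta=\mathbb P(\|v\|\ge R)$ and $V=\E[vv^\top\|v\|^{-2};\|v\|\ge R]$, which has trace $\eta$. The left side is at least $R^2\|V\|_{\mathrm F}^2\ge R^2\eta^2/k$. Choose $R^2=kL\min\{b^{1/4},L^{1/2}\}$. Then $\eta\to0$, while $k\le\sqrt b$ and \eqref{eq:orders} give $R^2/b=o(\cD)$.

Some ball of radius $R$ therefore contains all but a fraction $\eta$ of the nodes. Discard the groups that have more than $\sqrt\eta\,b$ nodes outside it. There are at most $\sqrt\eta\,N$ of them. From every other group keep $b'=\lceil(1-\sqrt\eta)b\rceil$ nodes inside the ball. This leaves a household network with the same $p$ and $q$. Its values of $N$, $b$, $r$ and its expected number of edges have changed by factors $1+o(1)$. As $\kl\ge0$, it suffices to prove the lower bound on this subnetwork.

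Replace $(\alpha_i,z_i)$ by its group mean $(\alpha_c,x_c)$. For $c\ne c'$, the average of $\Theta_{ij}$ between the two groups is $\theta_{cc'}$. The average over distinct nodes of group $c$ is
\[
\theta_{cc}-\frac1{b'(b'-1)}\sum_{i\in c}\|z_i-x_c\|^2=\theta_{cc}+O(R^2/b).
\]
Since $\kl$ is convex and $1$-Lipschitz, the replacement increases the error per edge by at most $O(R^2/b)=o(\cD)$. Lemma~\ref{lem:group} now gives the lower bound.

$2^\circ$ \emph{Upper bound.} We draw a random groupwise matrix $\theta_{cc'}=\log q+\xi_{cc'}$ such that $\E e^{\xi_{cc'}}=1$ for $c\ne c'$. By \eqref{eq:h} and $\log(1+e^\theta)\le e^\theta$, the second term of \eqref{eq:group} has mean at most $(1-r)(q-\E\xi_{12})$. Note that $q=o(\cD)$. Passing to subsequences, it suffices to treat two cases.

Suppose $k=O(L)$. Take $\xi_{cc'}=\xi_s(y_c,y_{c'})$ with independent $y_c\sim N(0,I_k)$. Then
\[
\theta_{cc}=-g(s)+\tfrac s{1+s}(\|y_c\|^2-k)+O(1),\qquad \kl(p;-g(s))\le p\,g(s)+\log2 .
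\]
Lemma~\ref{lem:mehler} gives
\[
\E\,\cE(\Theta)\le r\,g(s)+(1-r)k\Big\{\frac{s^2}{1-s^2}-\iota(s)\Big\}+O(\sqrt k).
\]
Substituting $L=g(s)+k\iota(s)+ks/(1+s)$ in the definition of $\cD$ gives
\[
\cD=\frac{(1-r)s}{1-s}\,g(s)+(1-r)k\Big\{\frac{s^2}{1-s^2}-\iota(s)\Big\}.
\]
The main terms agree because $s=r$ or $g(s)=0$. The remainder is $O(\sqrt k)=o(\cD)$.

Suppose $k/L\to\infty$. Take independent uniform $y_c\in\{\pm1\}^k$ and
\[
\xi_{cc'}=\lambda y_c^\top y_{c'}/k-k\log\cosh(\lambda/k).
\]
Since $0\le k\log\cosh(\lambda/k)\le\lambda^2/(2k)$, some $\lambda\sim L$ makes $\theta_{cc}=\logit p$. The first term of \eqref{eq:group} then vanishes. Hence $\E\,\cE(\Theta)\le(1-r)\{\lambda^2/(2k)+q\}\sim\cD$. \qed

\paragraph{Proof of Proposition~\ref{prop:jl}}
Write $\Theta^\star$ in the form \eqref{eq:dist} with $z_i\in\R^n$. Map the $z_i$ to $\R^k$ by a matrix with independent $N(0,1/k)$ entries. The new half squared distances satisfy $\widetilde D_{ij}\sim D_{ij}\chi_k^2/k$. For $D_0>0$, let $\Theta_{ij}=a_i+a_j-\widetilde D_{ij}-D_0^2/k$. Since
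\[
\E e^{-\widetilde D_{ij}}=(1+2D_{ij}/k)^{-k/2}\le\exp\{-\min(D_{ij},D_0)+D_0^2/k\},
\]
Jensen's inequality gives
\[
\E\kl(P_{ij};\Theta_{ij})\le P_{ij}\frac{D_0^2}k+\log\frac{1+\E e^{\Theta_{ij}}}{1+e^{\Theta^\star_{ij}}}\le P_{ij}\frac{D_0^2}k+e^{M-D_0}\mathbf 1\{D_{ij}>D_0\}.
\]
For the second claim take $D_0=M+3\log n$. For the first, every $D_{ij}\le2M$, so $D_0=2M$ gives $4M^2/k$. The constant matrix $\Theta_{ij}=-M$ gives $2M$. \qed

\subsubsection{Proof of Lemma~\ref{lem:group}}\label{sec:group}
Center the $x_c$, which only changes the $\alpha_c$. Let $G=(x_c^\top x_{c'})$. For a symmetric stochastic $N\times N$ matrix $\Omega$, define
\[
I(\Omega)=\frac1N\sum_{c,c'}\Omega_{cc'}\log(N\Omega_{cc'}),\qquad f_1(\Omega)=\frac{\langle\Omega-sI_N,G\rangle}N,\qquad f_2(\Omega)=k\iota(s)-I(\Omega).
\]
We claim that some $\Omega$ has $f_1\ge0$ and $f_2\ge0$. For $\lambda\ge0$, symmetric scaling gives a stochastic matrix $\Omega_{cc'}=N\nu_c\nu_{c'}e^{\lambda G_{cc'}}$. Lemma~\ref{lem:gauss}, applied to the points $\sqrt\lambda x_c$ with uniform $\mu$ and $B=sI_k$, says exactly that $\lambda f_1(\Omega)+f_2(\Omega)\ge0$. Also $f_1(I_N)\ge0$. So every convex combination of $f_1$ and $f_2$ has a nonnegative maximum. Both are continuous and concave on a compact convex set, and the minimax theorem proves the claim. Fix such an $\Omega$.

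This matrix has little mass on large entries. The numbers $\Omega_{cc'}\log(N\Omega_{cc'})-\Omega_{cc'}+1/N$ are nonnegative, and they sum to $NI(\Omega)\le NsL$. Hence the entries exceeding $N^{-1/2}$ sum to at most $NsL/(L/2-1)$. Since $N^{-1/2}=o(s)$,
\begin{equation}\label{eq:small}
\frac1N\sum_c\Omega_{cc}\le Cs,\qquad\frac1N\sum_{c,c'}\Omega_{cc'}^2\le Cs,\qquad\frac1N\sum_c\Omega_{cc}\log\frac1{\Omega_{cc}}\le Cs\log\frac es .
\end{equation}
The last bound follows from the first by Jensen's inequality.

Let $t=(r-s)/(1-s)$ and $W=tI_N+(1-t)\Omega$. Let $W^\star$ have diagonal entries $r$ and off-diagonal entries $(1-r)/(N-1)$. Both matrices are stochastic, so the $\alpha_c$ cancel in $\langle W-W^\star,\theta\rangle$. Because $f_1\geq0$ and the $x_c$ are centered,
\[
\langle W,G\rangle\ge r\operatorname{Tr}G\ge\langle W^\star,G\rangle,\qquad\text{and so}\qquad\langle W-W^\star,\theta\rangle\ge0 .
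\]
By \eqref{eq:h}, $\kl(x;\theta)\ge h(y)-h(x)+(y-x)\theta$ for every $y\in[0,1]$. Apply this in \eqref{eq:group}, with $y=pW_{cc}/r$ on the diagonal and $y=uW_{cc'}$ off it. These values are admissible since $u<p/r<1$. The linear terms add up to $\langle W-W^\star,\theta\rangle/N\ge0$. Therefore
\[
\cE(\Theta)\ge\frac r{Np}\sum_c\{h(pW_{cc}/r)-h(p)\}+\frac1{Nu}\sum_{c\ne c'}h\big(u(1-t)\Omega_{cc'}\big)-\frac{1-r}q\,h(q).
\]

We bound the three terms in turn. We have $|h(y)-h(p)|\le C|y-p|$ on $[0,1]$ and $|W_{cc}-r|\le s+\Omega_{cc}$, so the first term is at least $-Cs$. Put $c_1=\log\frac e{u(1-r)}$, which is positive and bounded, and note that $1-t=(1-r)/(1-s)$. By \eqref{eq:h} and \eqref{eq:small}, the second term is at least
\[
(1-t)\{L-I(\Omega)+c_1\}-Cs\log(e/s).
\]
The third term is at least $-(1-r)(L+c_1)$. Since $r-t=s(1-t)$ and $I(\Omega)\le k\iota(s)$,
\[
\cE(\Theta)\ge(1-t)\{sL-k\iota(s)\}-Cs\log(e/s)=\cD-Cs\log(e/s).
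\]
Finally $\log(e/s)\le\log k+C=o(L)$, so the remainder is $o(\cD)$ by \eqref{eq:orders}. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}
Let $\mu_i=d_i/2m$ and $\pi_{ij}=A_{ij}/2m$. Define
\begin{align}
J(Z)&=\sup_{\nu>0}\Big\{\sum_{i,j}\pi_{ij}z_i^\top z_j-2\KL(\mu\|\nu)-\log\sum_{i,j}\nu_i\nu_je^{z_i^\top z_j}\Big\}\label{eq:J1}\\
&=\sup_{\nu>0}\Big\{-\sum_{i,j}\pi_{ij}D_{ij}-2\KL(\mu\|\nu)-\log\sum_{i,j}\nu_i\nu_je^{-D_{ij}}\Big\}.\label{eq:J2}
\end{align}
The two forms are related by multiplying $\nu_i$ by $e^{-\|z_i\|^2/2}$. The second shows that $J$ is invariant under rigid motions.

The functional $J$ is the gain in a Poisson model with self-loops. The logistic likelihood has no diagonal terms and penalizes large logits only linearly, so it can be much larger at the same parameters. The main step is to show that this advantage disappears after a few latent vectors are moved.

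\begin{lemma}\label{lem:transfer}
Assume the conditions of \eqref{eq:sharp}, and let $\Theta\in\cM_k$ have $\Gamma(\Theta)\ge0$. There is $Z'\in\R^{n\times k}$, with $z_i'=z_i$ on a set of $\mu$-mass at least $1-\eps$, such that $\Gamma(\Theta)\le J(Z')+12\eps\log m$.
\end{lemma}

Its proof, in Section~\ref{sec:transfer}, rests on the following edge-switching lemma. By the length of an edge $ij$ we mean $\|z_i-z_j\|$.

\begin{lemma}\label{lem:switch}
Let $F$ be a set of edges of length at least $\lambda>0$, each with an endpoint in $\mathbb B(R)$. There are a subset $F'\subset F$ with $|F\setminus F'|\le6\Delta^2(5+200R/\lambda)^k$ and a symmetric matrix $S$ with zero row sums such that the following hold. The matrix $S$ equals $-\frac12$ on $F'$, equals $\frac12$ on some non-adjacent pairs of distinct nodes, and vanishes elsewhere. Moreover,
\[
\sum_{i<j}S_{ij}D_{ij}\le-\lambda^2|F'|/16 .
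\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:spectral}}
Given any $Z$, apply a rigid motion so that $\sum_i\mu_iz_i=0$ and $\sum_i\mu_iz_iz_i^\top=\operatorname{diag}(v_1,\dots,v_k)$ with $v_1\ge\dots\ge v_k$. In $L^2(\mu)$, the columns of $Z$ are then orthogonal to each other and to the constants. Ky Fan's inequality and summation by parts give
\[
\sum_{i,j}\pi_{ij}z_i^\top z_j\le\sum_l\rho_lv_l .
\]
Lemma~\ref{lem:gauss} with $B=\operatorname{diag}(\rho_1,\dots,\rho_k)$ now gives $J(Z)\le\sum_l\iota(\rho_l)$. Together with Lemma~\ref{lem:transfer}, this proves \eqref{eq:sharp}.

When the conditions of \eqref{eq:sharp} hold, its right side is at most $\frac k2\log(1/\gamma)+k$. When they fail, $\log m\le\max\{5\log\Delta,\,20k\log(10^4/\gamma)\}$, and we use $\Gamma_k\le-\cL_0/m\le\log(2em)$. This proves \eqref{eq:crude}. \qed

\subsubsection{Proof of Lemma~\ref{lem:switch}}
Write each edge of $F$ as $(j,i)$ with $z_j\in\mathbb B(R)$. Split $\mathbb B(R)$ into sets of diameter at most $\lambda/10$, and split the unit sphere into sets of diameter at most $1$. The \emph{type} of $(j,i)$ records the set containing $z_j$ and the set containing the direction of $z_i-z_j$. There are at most $(5+200R/\lambda)^k$ types.

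For edges $(j,i)$ and $(j',i')$ of the same type, let $v=z_i-z_j$, $v'=z_{i'}-z_{j'}$ and $y=z_j-z_{j'}$. Then
\[
D_{ij}+D_{i'j'}-D_{ii'}-D_{jj'}=(v+y)^\top(v'-y)\ge\Big(\frac12-\frac2{10}-\frac1{100}\Big)\|v\|\|v'\|\ge\frac{\lambda^2}4 .
\]
Repeat the following step as long as possible. Choose two unused edges of the same type such that $ii'$ and $jj'$ are unused pairs of distinct non-adjacent nodes. The four nodes are then distinct. Set $S=-\frac12$ on the two edges and $S=\frac12$ on the two pairs. Each step preserves the row sums and lowers $\sum_{i<j}S_{ij}D_{ij}$ by at least $\lambda^2/8$.

Every node has at most $\Delta$ neighbors and lies in at most $\Delta$ new pairs. At the end, fix an unused edge $(j,i)$. Every unused edge $(j',i')$ of its type has $i'$ in a fixed set of at most $2\Delta+1$ nodes, or $j'$ in another such set. So each type has at most $2\Delta(2\Delta+1)\le6\Delta^2$ unused edges. \qed

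\subsubsection{Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}
Let $\ell=\log(2em)$. Since $\Gamma(\Theta)\ge0$, we have $-\cL(\Theta)\le m\ell$. Let $Q$ be any symmetric matrix with zero diagonal, entries in $[0,1]$ and row sums $d_i$. Apply \eqref{eq:h} with $x=Q_{ij}$. The $a_i$ in \eqref{eq:dist} cancel, and we obtain
\begin{equation}\label{eq:dual}
-\cL(\Theta)\ge\sum_{i<j}h(Q_{ij})+\sum_{i<j}(A_{ij}-Q_{ij})D_{ij}.
\end{equation}
We use \eqref{eq:dual} twice. Throughout, recall that $\eps^{-k}=m^{1/20}$ and $m^{-1/20}\le\eps\le10^{-4}\gamma$. For $R>0$ let
\[
\phi_R(z)=z\min\{1,(2R/\|z\|-1)_+\}.
\]
This map is $1$-Lipschitz, is the identity on $\mathbb B(R)$, and vanishes outside $\mathbb B(2R)$.

\medskip\noindent
$1^\circ$ \emph{Localization.} Let $R_0$ be the smallest radius of a closed ball with $\mu$-mass at least $1-\eps$, and move its center to the origin. We show that
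\begin{equation}\label{eq:R}
R_0\le R:=\sqrt\ell/(10\eps^2).
\end{equation}
Assume $R_0>0$. Let $\chi_i=\min\{R_0,(\|z_i\|-R_0)_+\}$ and $\psi_i=(\phi_{R_0}(z_i),\chi_i)\in\R^{k+1}$. Then $\|\psi_i\|\le R_0$, and $\psi$ is a $\sqrt2$-Lipschitz function of $z$ that is constant outside $\mathbb B(2R_0)$.

The total variance of $\psi$ under $\mu$ is at least $\eps R_0^2/36$. Otherwise, by Chebyshev's inequality, there is a node set of mass exceeding $1-\eps$ on which $\psi$ has diameter less than $R_0/3$. This set contains some $i_0$ with $z_{i_0}\in\mathbb B(R_0)$. Each of its members $i$ has $\chi_i<R_0/3$ and
\[
\|z_i-z_{i_0}\|\le2\chi_i+\|\phi_{R_0}(z_i)-z_{i_0}\|<R_0 ,
\]
which contradicts the minimality of $R_0$.

Let $\lambda^2=\gamma\eps R_0^2/72$, and let $F$ consist of the edges of length at least $\lambda$ with an endpoint in $\mathbb B(2R_0)$. The Poincar\'e inequality for the gap $\gamma$ gives
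\[
\frac{\gamma\eps R_0^2}{36}\le\frac12\sum_{i,j}\pi_{ij}\|\psi_i-\psi_j\|^2\le\lambda^2+\frac{2R_0^2|F|}m .
\]
Hence $|F|\ge\gamma\eps m/144$. Lemma~\ref{lem:switch} leaves out at most
\[
6\Delta^2(5+34/\eps)^k\le\Delta^2\eps^{-2k}\le m^{1/2}\le\gamma\eps m/288
\]
of these edges. Taking $Q=A+S$ in \eqref{eq:dual} gives $m\ell\ge\lambda^2\gamma\eps m/4608$. Thus $R_0\le576\sqrt\ell/(\gamma\eps)$, which implies \eqref{eq:R}.

\medskip\noindent
$2^\circ$ \emph{Truncation.} Set $z_i'=\phi_R(z_i)$ and $D'_{ij}=\frac12\|z_i'-z_j'\|^2$, so that $D'_{ij}\le\min\{D_{ij},2R^2\}$. Let $\delta=\eps\ell/R$. Split $\mathbb B(R)$ into \emph{inner} cells and $\mathbb B(6R)\setminus\mathbb B(R)$ into \emph{outer} cells, all of diameter at most $\delta$. Since $R/\delta=\eps^{-5}/100$, at most $2(1+24R/\delta)^k\le m^{1/4}$ cells are needed.

Start from the subnetwork induced by the nodes in $\mathbb B(6R)$. While some occupied cell has total remaining degree below $m^{1/2}$, delete its nodes. This removes at most $m^{3/4}\le\eps^5m$ edges. Delete the isolated nodes as well. Let $A'$ be the adjacency matrix of the remaining induced subnetwork, with degrees $d_i'$. Every occupied cell $c$ now has $v_c=\sum_{i\in c}d_i'\ge m^{1/2}$.

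Let $\mu_i'=d_i'/2m$ on the remaining inner nodes and $\mu_i'=0$ elsewhere. At most $2\eps m$ edges have an endpoint outside $\mathbb B(R)$, so
\[
\eta:=1-\sum_i\mu_i'\le3\eps .
\]

Apply Lemma~\ref{lem:switch} with $\lambda=4R$ to the edges joining $\mathbb B(2R)$ to the complement of $\mathbb B(6R)$. From now on $S$ and $F'$ denote the result. At most $6\Delta^2105^k\le m^{1/2}$ of these edges are left out. Each edge of $F'$ has $D'_{ij}\le R^2=\lambda^2/16$. Edges with both endpoints outside $\mathbb B(2R)$ have $D'_{ij}=0$. Every other edge belongs to $A'$ or was removed above. Therefore
\begin{equation}\label{eq:energy}
\frac1m\sum_{i<j}(A'_{ij}-S_{ij})D_{ij}\ge\sum_{i,j}\pi_{ij}D'_{ij}-\frac{2R^2(m^{3/4}+m^{1/2})}m\ge\sum_{i,j}\pi_{ij}D'_{ij}-\eps\ell .
\end{equation}

\medskip\noindent
$3^\circ$ \emph{Spreading out $A'$.} On the remaining inner nodes, symmetric scaling gives a matrix $\omega_{ij}=w_iw_je^{-D_{ij}}$ with row sums $\mu_i'$. Put $w_i=0$ elsewhere. Write $I(\omega)=\sum_{i,j}\omega_{ij}\log\{\omega_{ij}/(\mu_i'\mu_j')\}$. Then
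\begin{equation}\label{eq:sink}
I(\omega)+\sum_{i,j}\omega_{ij}D_{ij}=2\sum_i\mu_i'\log(w_i/\mu_i').
\end{equation}
For inner cells $c,c'$, let $\omega(c,c')$ be the mass of $\omega$ on $c\times c'$, and set
\[
\bar\omega_{ij}=\omega(c,c')\frac{d_i'd_j'}{v_cv_{c'}},\qquad i\in c,\ j\in c' .
\]
The row sums are unchanged, and the log-sum inequality gives $I(\bar\omega)\le I(\omega)$. Also, $D_{ij}$ varies by at most $4R\delta$ on $c\times c'$.

Let $Q^0_{ij}=2m\bar\omega_{ij}$ for inner nodes, $Q^0_{ij}=d_i'd_j'/v_c$ for $i,j$ in a common outer cell $c$, and $Q^0_{ij}=0$ otherwise. This matrix has row sums $d_i'$. Since $\omega(c,c')\le v_c/2m$, its entries are at most $\Delta^2m^{-1/2}\le\eps^2$.

We next remove the diagonal. Within a cell, $Q^0_{ii}$ is proportional to $d_i'^2$. As $v_c\ge2\Delta^2$, no diagonal entry exceeds half of the cell's total. Lay arcs of lengths $Q^0_{ii}$ around a circle. Add to entry $(i,j)$ the length of the part of arc $i$ whose antipode lies in arc $j$, and set the diagonal to zero. The resulting matrix $Q^1$ is symmetric, has row sums $d_i'$, and has entries at most $2\eps^2$. The moved mass and the outer mass stay within cells, so
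\begin{equation}\label{eq:cost}
\frac1m\sum_{i<j}Q^1_{ij}D_{ij}\le\sum_{i,j}\omega_{ij}D_{ij}+4R\delta+\frac{\delta^2}2\le\sum_{i,j}\omega_{ij}D_{ij}+5\eps\ell .
\end{equation}

Now take $Q=A-A'+S+Q^1$, which has row sums $d_i$. Because $A'$ is induced, $Q^1$ vanishes on the edges of $A-A'$, so $Q\in\{\frac12,1\}$ there. On all other pairs of distinct nodes, $Q^0_{ij}\le Q_{ij}\le\frac34$. Hence $Q$ is admissible in \eqref{eq:dual}, and $h(Q_{ij})\ge h(Q^0_{ij})$ for $i\ne j$. Using \eqref{eq:h}, $n\le2m$ and $-\cL_0/m=\sum_i\mu_i\log(2em/d_i^2)$, we obtain
\begin{align}
\frac1m\sum_{i<j}h(Q_{ij})&\ge\sum_{i,j}\bar\omega_{ij}\log\frac e{2m\bar\omega_{ij}}-\eps^2-h(\eps^2)\nonumber\\
&\ge-I(\omega)+\sum_i\mu_i'\log\frac{2em}{d_i^2}-\eps\ \ge\ -I(\omega)-\frac{\cL_0}m-4\eps\ell .\label{eq:entropy}
\end{align}

\medskip\noindent
$4^\circ$ \emph{Conclusion.} Substituting \eqref{eq:energy}--\eqref{eq:entropy} into \eqref{eq:dual} gives
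\[
\Gamma(\Theta)\le2\sum_i\mu_i'\log(w_i/\mu_i')-\sum_{i,j}\pi_{ij}D'_{ij}+10\eps\ell .
\]
Evaluate \eqref{eq:J2} for $Z'$ at the positive vector $\nu=w+\mu-\mu'$. Concavity of the logarithm gives
\[
-\KL(\mu\|\nu)\ge\sum_i\mu_i'\log(w_i/\mu_i').
\]
The matrix $(e^{-D'_{ij}})$ is positive semi-definite with entries at most one, and $D'=D$ on inner nodes. In the seminorm it defines, $w$ has length at most $1$ and $\mu-\mu'$ has length at most $\eta$. Thus $\log\sum_{i,j}\nu_i\nu_je^{-D'_{ij}}\le2\eta\le6\eps$. It follows that
\[
\Gamma(\Theta)\le J(Z')+10\eps\ell+6\eps\le J(Z')+12\eps\log m .
\]
Undoing the translation in step $1^\circ$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
$1^\circ$ \emph{Upper bound.} In case (b), $rd\le2w$, so $d=n^{o(1)}$. The Chernoff bound and the matrix Bernstein inequality \cite{tropp} give $\max_i|d_i/d-1|=o(1)$ and $\|A-P\|_{\mathrm{op}}\le C\sqrt{d\log n}=o(d)$ with probability tending to one. The second largest eigenvalue of $P/d$ is at most $r$. So in both cases $\rho_1\le r_0+o(1)$ and $\Delta=n^{o(1)}$. Theorem~\ref{thm:spectral} gives $\Gamma_k\le(1+o(1))k\iota(r_0)$.

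$2^\circ$ \emph{Lower bound.} Let $K$ be an $n\times n$ correlation matrix and $0\le s<1$. Suppose that
\begin{equation}\label{eq:K}
\sum_{i,j}\pi_{ij}K_{ij}\ge s,\qquad\sum_{i,j}\mu_i\mu_j\mathbf 1\{K_{ij}\ne0\}\le n^{-1/3}.
\end{equation}
Let $y_1,\dots,y_n$ be the rows of a matrix with $k$ independent $N(0,K)$ columns, and set
\[
\Theta_{ij}=\log\frac{d_id_j}{2m}+\xi_s(y_i,y_j)-\log\{1+n^{-1/3}(1-s)^{-k}\}.
\]
Then $\Theta\in\cM_k$, and Lemma~\ref{lem:mehler} gives $\E\sum_{i<j}e^{\Theta_{ij}}\le m$. Using $\log(1+e^\theta)\le e^\theta$ and the same lemma,
\[
\Gamma_k\ge\E\,\Gamma(\Theta)\ge k\iota(s)-n^{-1/3}(1-s)^{-k}.
\]
Since $k=o(\log n)$, it suffices to verify \eqref{eq:K} with $s=r_0-o(1)$.

In case (b), split the cycle into arcs with between $w\log n$ and $3w\log n$ nodes, and let $K_{ij}$ indicate a common arc. The expected number of edges within arcs is at least $(r-o(1))nd/2$. So \eqref{eq:K} holds with probability tending to one.

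In case (a), we adapt the test vectors of the Alon--Boppana bound \cite{nilli}. Let $t=\lfloor\frac14\log_dn\rfloor$. On the $d$-regular tree that covers the graph, define the unit vector $g_x$ by
\[
g_x(y)=\{td(d-1)^{l-1}\}^{-1/2}\quad\text{if }l=\operatorname{dist}(x,y)\in\{1,\dots,t\},
\]
and $g_x(y)=0$ otherwise. For adjacent $x,x'$, exactly $(d-1)^l$ vertices are at distance $l$ from $x$ and $l+1$ from $x'$. Hence $\langle g_x,g_{x'}\rangle=r_0(1-1/t)$.

For nodes $i,v$ of the graph, let $f_i(v)\ge0$ be given by $f_i(v)^2=\sum_yg_x(y)^2$, where $x$ is any lift of $i$ and $y$ runs over the lifts of $v$. Put $K_{ij}=\langle f_i,f_j\rangle$. By the Cauchy--Schwarz inequality, $K_{ij}\ge r_0(1-1/t)$ on edges. Each row of $K$ has at most $d^{2t+1}\le d\sqrt n$ nonzero entries. This verifies \eqref{eq:K}.

$3^\circ$ \emph{Gaussian limit.} Let $k$ be fixed. Lemma~\ref{lem:transfer} applied to $\widehat\Theta$ gives $Z'$ with $J(Z')\ge k\iota(r_0)-o(1)$. Translate so that $\sum_i\mu_iz_i'=0$, and choose $\nu$ attaining \eqref{eq:J1} within $o(1)$. Let $\delta$ be the quantity in Lemma~\ref{lem:gauss} for $B=\rho_1I_k$. Since $\sum_{i,j}\pi_{ij}z_i'^\top z_j'\le\rho_1\sum_i\mu_i\|z_i'\|^2$,
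\[
k\iota(r_0)-o(1)\le k\iota(\rho_1)-\delta .
\]
As $\rho_1\le r_0+o(1)$, this forces $\rho_1\to r_0$ and $\delta\to0$. By Lemma~\ref{lem:gauss} and L\'evy's continuity theorem, the law of $z'_i$ under $\mu$ converges to the stated Gaussian. The translated fitted vectors agree with the $z_i'$ outside a set of mass $\eps\to0$. Finally, $\mu$ is within $o(1)$ of the uniform distribution in total variation. \qed

\subsection{Proof of Theorem~\ref{thm:triangles}}
Let $P=\sigma(\Theta)$. For a node set $V$, let $m_V$ be the number of edges in $V$, and let $X_V$ be the sum of $-\log(1-P_{ij})$ over its non-adjacent pairs. Let $Y$ be the sum of $\log_+\{1/(nP_{ij})\}$ over all edges of $A$. By independence,
\[
\E\,e^{X_V/2}2^{-m_V}=\prod_{i<j\in V}\big(\sqrt{1-P_{ij}}+P_{ij}/2\big)\le1,\qquad \E\,e^Y\le(1+1/n)^{\binom n2}\le e^{n/2}.
\]
Call a pair \emph{light} if $P_{ij}<n^{-3/4}$. The expected number of triangles with three light edges is at most $n^{3/4}$. By Markov's inequality and a union bound over the $2^n$ node sets, the following hold together with probability at least $1-Cn^{-1/5}$:
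\begin{itemize}
\item $X_V\le2m_V+2n$ for every $V$, and $Y\le n$;
\item at most $n/\log n$ triangles have three light edges.
\end{itemize}

On this event, take any $V$ that induces a connected subnetwork with $m\ge1$ edges. The restriction of $\Theta$ to $V$ is an inner-product model of dimension $k$. Its log-likelihood on the subnetwork satisfies
\[
m\log\frac{2em}{\Delta^2}-m\Gamma_k\ \le\ -\cL(\Theta)\ \le\ m\log n-\sum_{\text{edges in }V}\log_+(nP_{ij})+2m+3n .
\]
Since $m\log(n/m)\le n$, inequality \eqref{eq:crude} gives
\[
\sum_{\text{edges in }V}\log_+(nP_{ij})\le Cm\{k\log(2/\gamma)+\log\Delta\}+4n .
\]
Each edge that is not light contributes at least $\frac14\log n$ to this sum. Delete these edges, and then delete one edge from each remaining triangle. The total is within the stated bound. \qed

\end{document}
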